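# Sharp lower bounds for simulating two-parameter Poisson-Dirichlet random variables by selecting sticks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V=(V_1,\dots,V_n)$ be the $n$ largest components of $PD(\alpha,\theta)$, with $0<\alpha<1$ and $\theta>-\alpha$ fixed. We determine, as $n\to\infty$, how many stick-breaking weights an algorithm must generate if it samples $V$ by returning $n$ of them. Sorting the first $m$ weights has a total variation cutoff at $m=\Gamma(1-\alpha)n(\frac12\log n)^\alpha$, with an explicit Gaussian profile, and no other selection among these weights has a smaller limiting error. For rules that stop adaptively on one sequence, we find the optimal expected number of weights for every error tolerance tending to zero. For exact simulation it is asymptotic to $(\alpha^\alpha\Gamma(1-\alpha)n)^{1/(1-\alpha)}$. If a rule may reject and restart, and only the weights are counted, the optimal cost of exact simulation falls back to $\Gamma(1-\alpha)n(\frac12\log n)^\alpha$.

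**Keywords:** two-parameter Poisson-Dirichlet distribution; exact simulation; stick-breaking; lower bound; cutoff.

**MSC2020 subject classifications:** Primary 60G57, Secondary 60G55; 65C10.

## 1 Introduction

The two-parameter Poisson-Dirichlet distribution describes the ranked pieces of a randomly broken unit interval.

**Definition 1.1** (Pitman and Yor [12]). Let $\tilde Y_i\sim\mathrm{Beta}(1-\alpha,\theta+i\alpha)$ be independent. The *remainders* and the *sticks* are
$$\rho_m=\prod_{i\le m}(1-\tilde Y_i),\qquad \tilde V_i=\rho_{i-1}\tilde Y_i .$$
The law of the ranked sticks $V_1>V_2>\cdots$ is $PD(\alpha,\theta)$.

Throughout, $0<\alpha<1$ and $\theta>-\alpha$ are fixed, $V=(V_1,\dots,V_n)$ and $\gamma=\Gamma(1-\alpha)$.

Dassios and Zhang [3] gave exact samplers for $V$ when $\theta\ge0$, based on truncated subordinators. They treated gamma and generalised gamma processes in [4]. The benchmark in [3] is the following approximation, for which $m=5n$ is suggested as an example.

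**Algorithm 1.2** (Trivial algorithm of [3]). Generate $\tilde V_1,\dots,\tilde V_m$ and return the vector $W^{(m)}$ of the $n$ largest, in decreasing order.

This algorithm is the fastest in the experiments of [3], where $n\le10$, and it reproduces the moments well. We ask how far it can be improved by choosing $m$ adaptively, by selecting the sticks differently, or by adding a rejection step.

**Definition 1.3.** A *selection rule* reads the sticks in order, may use independent auxiliary randomness, and stops after reading a finite number $N$ of them. It returns $n$ of the sticks it has read, in decreasing order. Its *error* is the total variation distance between the laws of its output and of $V$. It is *exact* if the error is zero.

A *rule with restarts* may also open further independent stick sequences and switch between them. Its output must come from one sequence, and $N$ counts all sticks read.

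We prove three sharp results as $n\to\infty$.

1. The error of Algorithm 1.2 drops from $1$ to $0$ at $m\sim\gamma n(\frac12\log n)^\alpha$. No selection rule with $N\le m$ improves its limiting profile (Theorem 3.1). In particular, the error tends to $1$ when $m=O(n)$.
2. For every tolerance $\varepsilon_n\to0$, the least $\mathbb EN$ over selection rules is asymptotic to the root of one explicit equation (Theorem 4.1). For exact rules it is $(1+o(1))(\alpha^\alpha\gamma n)^{1/(1-\alpha)}$.
3. The least $\mathbb EN$ over exact rules with restarts is $(1+o(1))\gamma n(\frac12\log n)^\alpha$ (Theorem 5.1).

Only sticks are counted, so the lower bounds allow unlimited computation. They do not apply to the samplers of [3, 4], whose outputs are not selected sticks. They show that a sampler whose cost is linear in $n$ must leave the class of Definition 1.3.

Earlier work on truncation mainly controls the remainder. Ishwaran and James [7] use the moments of $\rho_m$, and Al Labadi and Zarepour [1] point out that truncation is inefficient because the sticks are not monotone. The closest result is that of Arbel, De Blasi and Prünster [2], who find the almost sure asymptotics of the first $m$ with $\rho_m<\varepsilon$. At $\varepsilon=V_n$, their theorem gives the typical cost of the obvious exact rule. The contributions here are the lower bounds over all rules, and the much smaller costs that suffice when an error or a restart is allowed.

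The factor $\frac12$ and the Gaussian profile have well-known analogues for random walks; see Diaconis, Graham and Morrison [5] and Miller and Peres [9]. As there, the output has nearly the right law well before all the relevant objects have been found.

Section 2 collects the estimates we need. Sections 3, 4 and 5 prove the three results, and Section 6 gives an example.

## 2 Sticks and ranked jumps under $\mathbb P_{\alpha,\theta}$

Put $\nu(dx)=\alpha x^{-\alpha-1}dx$ and
$$\beta=\frac{\alpha}{1-\alpha},\qquad M_n=(\alpha^\alpha\gamma n)^{\frac1{1-\alpha}},\qquad t_m=\Big(\frac m\gamma\Big)^{1/\alpha},$$
$$s(m)=\Big(\frac m{\gamma n}\Big)^{1/\alpha},\qquad a(m)=\frac{s(m)}{\alpha m}=\Big(\frac m{M_n}\Big)^{1/\beta}.$$
We also use
$$I(s)=\int_1^\infty e^{-su}\nu(du)=\int_0^1e^{-sv^{-1/\alpha}}dv\sim\frac{\alpha e^{-s}}{s}\qquad(s\to\infty).$$
For a decreasing vector $w=(w_1,\dots,w_n)$, define
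$$Z(w)=\frac{1-\sum_iw_i}{w_n},\qquad S_s(w)=\sum_{i=1}^ne^{-sw_i/w_n}-nI(s).$$
The variable $Z(V)$ is the $\Sigma_n$ of [3]. Positive constants $c,C$ may depend on $\alpha,\theta$ and on fixed small parameters, but not on $n$ or $m$.

**Lemma 2.1** (Existing results). *Under $\mathbb P_0$, let $X_1<X_2<\cdots$ be a unit Poisson process and let $E_k$ be independent standard exponentials. Put $\Delta_k=X_k^{-1/\alpha}$ and $\tau=\sum_k\Delta_k$. Let $\mathbb P=\mathbb P_{\alpha,\theta}$ have density $\tau^{-\theta}/\mathbb E_0\tau^{-\theta}$ with respect to $\mathbb P_0$. Under $\mathbb P$, the sequence $V_k=\Delta_k/\tau$ is $PD(\alpha,\theta)$, and listing it in increasing order of $E_k/\Delta_k$ gives the sticks.*

*Proof.* See Propositions 2, 6, 10 and 14 of [12]. The construction of a size-biased order from exponential clocks is Lemma 4.4 of [10]; see also Proposition 5 of [11]. □

We say that the jump $\Delta_k$ is *found* at time $E_k/\Delta_k$, and write $T_1<T_2<\cdots$ for these times.

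Since $\mathbb E_0\tau^p<\infty$ for $p<\alpha$, the density $d\mathbb P/d\mathbb P_0$ lies in $L^q$ for some $q>1$, and for every finite $q$ if $\theta\ge0$. Hence $o_P$ and $O_P$ statements pass from $\mathbb P_0$ to $\mathbb P$. By Hölder's inequality, so do exponential and stretched exponential bounds, with new constants.

**Lemma 2.2.** *Fix $\delta\in(0,\frac12)$ and let $A_m=W_n^{(m)}/\rho_m$.*

*(a) Outside an event of probability $Ce^{-cm}$, both $T_m/t_m$ and $\tau\rho_mt_m/(\alpha m)$ are within $\delta$ of $1$. Also $T_m/t_m=1+O_P(m^{-1/2})$.*

*(b) If $m\ge Cn$, then outside an event of probability $Ce^{-cn}$, the ratios $X_n/n$, $A_m/a(m)$ and $T_m\tau W_n^{(m)}/s(m)$ are within $\delta$ of $1$.*

*(c) If $m\ge CM_n$, then $\mathbb P(\rho_m\ge V_n)\le C\exp(-cm^{1-\alpha})$. On $\{\rho_m<V_n\}$ we have $W^{(m)}=V$ and $A_m>1$.*

*(d) We have $Z(V)=\beta n+O_P(\sqrt n)$ and $\mathbb P(|Z(V)-\beta n|>n^{1/2+\delta})\le C\exp(-cn^\delta)$.*

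*Proof.* It suffices to work under $\mathbb P_0$, where the jumps form a Poisson process with intensity $\nu$. Let $\eta>0$ be small compared with $\delta$.

(a) The $T_i$ form a Poisson process with mean function $\int(1-e^{-tx})\nu(dx)=\gamma t^\alpha$. Thus $\gamma T_m^\alpha$ is $\mathrm{Gamma}(m,1)$. The mass $r(t)$ not found by time $t$ satisfies
$$\mathbb E_0e^{\lambda tr(t)}=\exp\{\gamma t^\alpha(1-(1-\lambda)^\alpha)\},\qquad\lambda\le1.$$
Apply Chernoff's bound at $t=(1\pm\eta)t_m$, and use that $r$ is monotone and $\tau\rho_m=r(T_m)$.

(b) The variable $X_n$ is $\mathrm{Gamma}(n,1)$, and $\tau W_n^{(m)}\le\Delta_n$. The number of jumps with $X_k\le(1+\eta)n$ found by time $t_m/2$ is Poisson, with mean at least $(1+\eta/2)n$ when $m/n$ is large. So $\tau W_n^{(m)}\ge((1+\eta)n)^{-1/\alpha}$ outside an event of probability $Ce^{-cn}$. Now use (a).

(c) By (a),
$$\mathbb P_0(\rho_m\ge V_n)\le Ce^{-cm}+\mathbb P_0\big(X_n\ge(2\alpha m/t_m)^{-\alpha}\big).$$
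The last threshold equals $2^{-\alpha}n(m/M_n)^{1-\alpha}$, so the Gamma tail bound applies. If $\rho_m<V_n$, every later stick is smaller than $V_n$.

(d) Given $X_n$, the variable $Z(V)$ is a subordinator with Lévy measure $\nu|_{(0,1)}$ evaluated at time $X_n$. It is therefore a sum of $n$ i.i.d. variables with mean $\beta$ and a finite exponential moment. Apply Bernstein's inequality. □

The next inequality holds for all selections simultaneously. It underlies each of our lower bounds.

**Lemma 2.3.** *Let $W$ consist of any $n$ of the $V_k$, in decreasing order. Then*
$$Z(W)\ge Z(V)+\sum_{k\text{ not selected}}(V_k/W_n-1)_+.\tag{2.1}$$
*If $W_n\le V_j$, then $Z(W)\ge j-n+Z(V_1,\dots,V_j)$. If $W$ is chosen from the first $m$ sticks, then $Z(W)\ge Z(W^{(m)})$.*

*Proof.* The function $g(x)=\sum_k\min(V_k/x,1)$ is nonincreasing, and $g(V_j)=j+Z(V_1,\dots,V_j)$. Moreover
$$n+Z(W)=g(W_n)+\sum_{k\text{ not selected}}(V_k/W_n-1)_+.$$
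Since $W_n\le V_n$, the first two claims follow. The last holds because $W\le W^{(m)}$ coordinatewise. □

**Lemma 2.4.** *Let $s'$ be deterministic, or a function of $X_n$ and $(X_k,E_k)_{k>n}$. Suppose that $s'\to\infty$ and $nI(2s')\to\sigma^2<\infty$ in probability. Then, under $\mathbb P$,*
$$S_{s'}(V)\Rightarrow\mathcal N(0,\sigma^2),\qquad\sum_{k\le n}e^{-2s'V_k/V_n}\to\sigma^2\ \text{ in probability}.$$

*Proof.* The summands of $S_{s'}(V)$ are $q(X_k/X_n)$, where $q(v)=\exp(-s'v^{-1/\alpha})\le e^{-s'}$. Fix $j$. Under $\mathbb P_0$, condition on $X_1,\dots,X_j,X_n$ and $s'$. The ratios $X_k/X_n$, $j<k<n$, are then an ordered uniform sample from $(X_j/X_n,1)$, and $X_j/X_n=O_P(1/n)$.

The conditional mean of $S_{s'}(V)$ is thus $o_P(1)$. Its conditional variance is $nI(2s')-nI(s')^2+o_P(1)$, which tends to $\sigma^2$. The summands are uniformly small, so Lindeberg's theorem applies conditionally. Hence the normal limit holds jointly with $(X_1,\dots,X_j)$ and is independent of it. Since $d\mathbb P/d\mathbb P_0$ is an $L^1$ limit of functions of $(X_1,\dots,X_j)$, the same limit holds under $\mathbb P$.

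The sum of squares has conditional mean $\sigma^2+o_P(1)$ and conditional variance $O_P(e^{-2s'})$. This proves the second claim. □

## 3 A fixed number of sticks

Let $d(n,m)$ be the error of Algorithm 1.2. Let $d_*(n,m)\le d(n,m)$ be the infimum of the errors of selection rules with $N\le m$. Write $\Phi$ for the standard normal distribution function.

**Theorem 3.1** (Cutoff). *Let $n\to\infty$ and $m\ge n$, and suppose that*
$$s(m)-\tfrac12(\log n-\log\log n)\to x\in[-\infty,\infty].$$
*Then both $d(n,m)$ and $d_*(n,m)$ converge to $2\Phi(\frac12\sqrt\alpha\,e^{-x})-1$.*

We first bound $d(n,m)$. Let $U$ be the $(m-n+1)$-th time at which a jump smaller than $\Delta_n$ is found. Write $s=s(m)$, and put
$$s'=U\Delta_n,\qquad L=e^{X_nI(s')}\prod_{k\le n}(1-e^{-U\Delta_k}).$$

**Lemma 3.2.** *Fix $\delta\in(0,1)$ and let $m\ge Cn$. If $\theta\ge0$, then*
$$d(n,m)\le\mathbb E(1-L)_++C\Big(\mathbb E_0\min\{1,\sqrt n\,e^{-s'}/s'\}\Big)^{1-\delta}+Ce^{-cn}.\tag{3.1}$$
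*For every $\theta>-\alpha$,*
$$d(n,m)\le C\big(\sqrt n\,e^{-(1-\delta)s}\big)^{1-\delta}+Ce^{-cn}.\tag{3.2}$$

*Proof.* Assume first that $\theta\ge0$. Let $\Delta=(\Delta_1,\dots,\Delta_n)$ and $\mathcal G=\sigma(\Delta,U)$. Given all the other variables, let $\xi$ be the sum of the points of a Poisson process with intensity $e^{-Ux}1_{\{x>\Delta_n\}}\nu(dx)$. We claim that for $F\ge0$,
$$\mathbb E_0F(\tau W^{(m)},\tau)\ge\mathbb E_0[L\,F(\Delta,\tau+\xi)].\tag{3.3}$$

For a tuple of jumps $x_1>\dots>x_n$, let $u$ be the $(m-n+1)$-th time at which a jump below $x_n$ is found. Consider the event that the whole tuple is found before $u$, and no other jump above $x_n$ is. On this event exactly $m$ jumps are found before $u$, so the tuple equals $\tau W^{(m)}$. In particular, at most one tuple qualifies.

Sum over tuples by the multivariate Mecke formula [8, Theorem 4.4]. It adds the tuple, with intensity $\prod_i\nu(dx_i)$, to an independent copy of the marked process. Given the smaller jumps and their clocks, the event has probability
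$$\exp\{-x_n^{-\alpha}(1-I(ux_n))\}\prod_i(1-e^{-ux_i}).$$
On the event, the other jumps above $x_n$ are Poisson with intensity $e^{-ux}\nu(dx)$. Since $\Delta$ has law $e^{-x_n^{-\alpha}}\prod_i\nu(dx_i)$, this proves (3.3).

Let $\kappa$ be the total variation distance between the conditional $\mathbb P_0$-laws of $\tau$ and $\tau+\xi$ given $\mathcal G$. For a set $D$ of outputs, take $F(x,t)=t^{-\theta}1_D(x/t)/\mathbb E_0\tau^{-\theta}$ in (3.3). Replace $L$ by $\min(L,1)$, which is $\mathcal G$-measurable, and couple the two conditional laws maximally. Hölder's inequality gives
$$\mathbb P(V\in D)-\mathbb P(W^{(m)}\in D)\le\mathbb E(1-L)_++C(\mathbb E_0\kappa)^{1-\delta}.\tag{3.4}$$

Next we bound $\kappa$. Since $T_{m-n+1}\le U\le T_{m+1}$, Lemma 2.2 shows that the event
$$\mathcal E=\{n/2\le X_n\le2n,\ s'\ge(1-\delta)s,\ \gamma U^\alpha\le2m\}\in\mathcal G$$
fails with probability at most $Ce^{-cn}$. Given $\mathcal G$, the $m-n$ smaller jumps found before $U$, taken in random order, are i.i.d. and independent of the remaining jumps. Their law is proportional to $(1-e^{-Ux})\nu(dx)$ on $(0,\Delta_n)$, with normalising constant at most $\gamma U^\alpha$.

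On $\mathcal E$, this law has a uniform component on $(\Delta_n/2,\Delta_n)$ of weight at least $cn/m$. So, outside a conditional probability $e^{-cn}$, the sum $\tau$ contains at least $cn$ independent uniform terms. Their sum has a unimodal density bounded by $C/(\Delta_n\sqrt n)$. A shift by $y$ therefore changes its law by at most $Cy/(\Delta_n\sqrt n)$ in total variation. Also
$$\mathbb E_0(\xi\mid\mathcal G)=\Delta_nX_n\int_1^\infty ue^{-s'u}\nu(du)\le\Delta_nX_ne^{-s'}/s'.$$
Hence $\kappa\le C\sqrt n\,e^{-s'}/s'+e^{-cn}$ on $\mathcal E$, and (3.4) gives (3.1).

For (3.2), put $p=e^{-(1-\delta)s}$. We may assume $\sqrt n\,p\le\frac12$. On $\mathcal E$,
$$(1-L)_+\le(-\log L)_+\le\Big|\sum_{k\le n}e^{-U\Delta_k}-X_nI(s')\Big|+np^2.$$
Given $X_n$ and $U$, the sum over $k<n$ has $\mathbb P_0$-mean $(n-1)I(s')$ and variance at most $np^2$. Since $I(s')\le p$ and $\mathbb E_0|X_n-n|\le\sqrt n$, we get $\mathbb E_0(1-L)_+\le C\sqrt n\,p+Ce^{-cn}$. Hölder's inequality and (3.1) now give (3.2).

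Finally, let $\theta<0$. The sticks after the first, divided by $\rho_1$, have parameters $(\alpha,\theta+\alpha)$ and are independent of $\tilde Y_1$. Rescaling them, inserting $\tilde Y_1$ and keeping the $n$ largest cannot increase total variation. Thus
$$d_\theta(n,m)\le d_{\theta+\alpha}(n,m-1).\tag{3.5}$$
Applying (3.2) to the right side with a smaller $\delta$ finishes the proof. □

*Proof of Theorem 3.1.* Put $\sigma=\sqrt\alpha e^{-x}$. For $x>-\infty$ we have $nI(2s)\to\sigma^2$.

*Upper bound.* We may assume $x>-\infty$. By (3.2) we may assume $s\le\log n$, and then by (3.5) that $\theta\ge0$. Given $X_n$, the times at which the smaller jumps are found form a Poisson process under $\mathbb P_0$. Therefore
$$\gamma U^\alpha-X_n(1-I(s'))\sim\mathrm{Gamma}(m-n+1,1).$$
On $\mathcal E$, with $\delta$ small, we have $X_nI(s')=O(n^{0.6})$. Hence $\gamma U^\alpha=m+O_P(n^{0.6})$ and $s'=s+o_P(1)$. The last two terms of (3.1) thus tend to zero. By Lemma 2.4,
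$$\log L=-S_{s'}(V)+(X_n-n)I(s')-\big(\tfrac12+o_P(1)\big)\sum_{k\le n}e^{-2U\Delta_k}\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2).$$
So $\mathbb E(1-L)_+\to2\Phi(\sigma/2)-1$.

*Lower bound.* Since $d_*$ is nonincreasing in $m$, it suffices to treat finite $x$. Let $h=\lceil\sqrt n\,s^{1/4}\rceil$ and
$$D=\{w:Z(w)\le\beta n+h,\ S_s(w)>-\sigma^2/2\}.$$
By Lemmas 2.2(d) and 2.4, $\mathbb P(V\in D)\to\Phi(\sigma/2)$.

Let $W$ be any selection from the first $m$ sticks with $Z(W)\le\beta n+h$. The exceptional events and error terms below do not depend on $W$. Lemma 2.3 with $j=n+h$, together with Lemma 2.2(d), shows that $W_n>V_{n+h}$ with probability tending to one. So, with probability tending to one, both $X_n$ and $y=(\tau W_n)^{-\alpha}$ lie in $[n-2h,n+2h]$.

Put $q(v)=\exp(-sv^{-1/\alpha})$ and $\Pi(u)=\#\{k:X_k\le u\}-u$. Then
$$\sum_{X_k\le y}q(X_k/y)-yI(s)=\int_0^1(\Pi(y)-\Pi(yv))\,dq(v).$$
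The increments of $\Pi$ over subintervals of $[0,2n]$ of length at most $4h$ are uniformly $O_P(n^{1/3})$. This follows from Poisson tail bounds and a union bound over integer endpoints. The measure $dq$ has mass $e^{-s}=n^{-1/2+o(1)}$, and $hI(s)\to0$. Comparing $y$ with $X_n$, we obtain
$$\sum_{X_k\le y}q(X_k/y)-nI(s)=S_s(V)+o_P(1).\tag{3.6}$$

The statistic $S_s(W)$ is the left side of (3.6) with the unselected terms removed. With probability tending to one, the unselected jumps include every jump with $X_k\le n-2h$ that is found after $(1+n^{-1/3})t_m$. The sum of $q(X_k/(n+2h))$ over these jumps has $\mathbb P_0$-mean
$$(n-2h)I(2s+o(1))\to\sigma^2,$$
and its variance is at most $e^{-s}$ times its mean. Since $q$ is increasing,
$$S_s(W)\le S_s(V)-\sigma^2+o_P(1).$$
The output of any rule with $N\le m$ therefore lies in $D$ with probability at most $1-\Phi(\sigma/2)+o(1)$. □

**Remark 3.3.** For finite $x$, the number of components of $V$ missing from $W^{(m)}$ lies, with probability tending to one, between the counts of jumps with $X_k\le n\mp2h$ found after $(1\pm n^{-1/3})t_m$. Under $\mathbb P_0$ both counts are Poisson, with mean asymptotic to $nI(s)\sim2\alpha e^{-x}\sqrt{n/\log n}$. Thus the error can be arbitrarily small while a growing number of the true components is missing.

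## 4 A random number of sticks

We now allow adaptive stopping on one sequence, with any error tolerance that tends to zero.

**Theorem 4.1.** *Let $\varepsilon_n\in[0,1)$ tend to zero, and let $m_*$ be the unique real root in $(0,M_n]$ of*
$$\sqrt n\,\Big(1-(m_*/M_n)^{\frac{1-\alpha}\alpha}\Big)^{\alpha m_*}=\varepsilon_n.$$
*The infimum of $\mathbb EN$ over selection rules (without restarts) with error at most $\varepsilon_n$ is $(1+o(1))m_*$. In particular, it is asymptotic to*
$$\gamma n\big(\log(\sqrt n/\varepsilon_n)\big)^\alpha\quad\text{if }\log(1/\varepsilon_n)=o\big(n^{1/(1-\alpha)}\big),$$
*and to $(\alpha^\alpha\gamma n)^{1/(1-\alpha)}$ if $\varepsilon_n=0$.*

We first count the large unread sticks.

**Lemma 4.2.** *For $b\in(0,1)$, let $K_b=\#\{i>m:\tilde V_i>b\rho_m\}$, and put $u=\theta+(m+1)\alpha$. Then $K_b$ is independent of the first $m$ sticks, and*
$$\mathbb EK_b=\frac1{B(1-\alpha,u)}\int_b^1x^{-1-\alpha}(1-x)^{u-1}dx.\tag{4.1}$$
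*For large $m$, and uniformly in $b$ and $\ell\ge1$, we have $\mathbb E\min(K_b,\ell)\ge c\min(\mathbb EK_b,\ell)$.*

*Proof.* The variables $\tilde V_{m+i}/\rho_m$ are sticks with parameters $(\alpha,\theta+m\alpha)$, independent of the first $m$. They are in size-biased order. Dividing the density of the first one by $x$ gives their intensity, and hence (4.1). Dividing the joint density of the first two by $xy/(1-x)$ gives their two-point intensity (see also Handa [6]),
$$\frac{(xy)^{-1-\alpha}(1-x-y)_+^{u+\alpha-1}}{B(1-\alpha,u)B(1-\alpha,u+\alpha)}.$$
Since $1-x-y\le(1-x)(1-y)$, we get $\mathbb EK_b(K_b-1)\le C(\mathbb EK_b)^2$. By Cauchy-Schwarz,
$$(\mathbb EK_b)^2\le\mathbb E\min(K_b,\ell)\cdot\mathbb E(K_b+K_b^2/\ell),$$
and the last claim follows. □

*Proof of Theorem 4.1.* Put $H=\log(\sqrt n/\varepsilon_n)\in(0,\infty]$ and $a_*=a(m_*)$. The equation for $m_*$ reads
$$H=s(m_*)\,\frac{-\log(1-a_*)}{a_*}.$$
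Thus $s(m_*)\le H$. Since $a_*=s(m_*)^{1-\alpha}/(\alpha\gamma n)$, we have $s(m_*)\sim H$ whenever either is $o(n^{1/(1-\alpha)})$. This gives the first special form of $m_*$, and the second is immediate.

Passing to subsequences, assume that $H/\log n\to\lambda\in[\frac12,\infty]$. Then also $s(m_*)/\log n\to\lambda$.

*Lower bound.* Fix a small $\delta>0$ and put $m=\lfloor(1-\delta)m_*\rfloor$. We show that $\mathbb P(N\le m)\to0$ for any sequence of rules with errors at most $\varepsilon_n$.

If $\lambda=\frac12$, modify the rule so that it returns $W^{(m)}$ when $N>m$. This gives $d_*(n,m)\le\varepsilon_n+\mathbb P(N>m)$, while $d_*(n,m)\to1$ by Theorem 3.1.

If $\lambda>\frac12$, take $\delta$ so small that $d(n,m)\to0$. Then $Z(W^{(m)})=\beta n+O_P(\sqrt n)$. Choose $\eta>0$ with $(1+\eta)^3(1-\delta)^{1/\beta}\le1-\eta$. Set $\ell=\sqrt n\log n$, $b=(1+\eta)^2a(m)$ and
$$G=\{N\le m,\ |Z(W^{(m)})-\beta n|\le\ell,\ A_m\le(1+\eta)a(m)\}.$$
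By Lemma 2.2(b), $\mathbb P(G)=\mathbb P(N\le m)-o(1)$. The event $G$ is independent of $K_b$.

Let $W$ be the output. By Lemma 2.3, we always have $Z(W)\ge Z(V)$, and on $G$,
$$Z(W)\ge Z(W^{(m)})\ge Z(V)+\eta K_b.$$
Let $f$ rise linearly from $0$ to $1$ on $[\beta n-2\ell,\beta n+\ell]$ and be constant on either side. Lemma 4.2 gives
$$\varepsilon_n\ge\mathbb Ef(Z(W))-\mathbb Ef(Z(V))\ge\frac{\eta\,\mathbb P(G)}{3\ell}\,\mathbb E\min(K_b,\ell)\ge c\,\mathbb P(G)\min(1,\mathbb EK_b/\ell).\tag{4.2}$$

Restrict the integral in (4.1) to $[b,(1+\eta)b]$, and note that $(1+\eta)b\le(1-\eta)a_*$. Since $m^{1-\alpha}a(m)^{-\alpha}=\alpha^\alpha\gamma n$,
$$\mathbb EK_b\ge cn\big(1-(1-\eta)a_*\big)^{\alpha m}>0.$$
If $\varepsilon_n=0$, then (4.2) forces $\mathbb P(G)=0$. Otherwise $\mathbb EK_b\ge cne^{-(1-\delta)H}$, and (4.2) yields
$$\mathbb P(G)\le C\max(\varepsilon_n,\,e^{-\delta H}\log n)\to0.$$

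*Upper bound.* Put $m=\lceil(1+\delta)m_*\rceil$. If $\lambda<\infty$, then $\varepsilon_n=n^{1/2-\lambda+o(1)}$ and $s(m)/\log n\to(1+\delta)^{1/\alpha}\lambda$. So (3.2), applied with a sufficiently small parameter, gives $d(n,m)\le\varepsilon_n$ for large $n$.

If $\lambda=\infty$, read $m$ sticks and return $W^{(m)}$ if $A_m\ge a_*$. Otherwise continue to the first $j$ with $A_j\ge1$, and return $W^{(j)}$, which equals $V$. The output can differ from $V$ only if some stick after the $m$-th exceeds $a_*\rho_m$. This is impossible if $a_*=1$. If $a_*<1$, then (4.1) and $a_*\ge c/n$ bound its probability by
$$Ca_*^{-2}(1-a_*)^{\alpha m}\le Cn^2e^{-(1+\delta)H}\le\varepsilon_n$$
for large $n$.

By Lemma 2.2(b), the rule continues past $m$ with probability at most $Ce^{-cn}$. Lemma 2.2(c) then gives
$$\mathbb EN\le m+CM_ne^{-cn}+\sum_{j\ge CM_n}Ce^{-cj^{1-\alpha}}=m+o(1).$$
Let $\delta\downarrow0$ in both bounds. □

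## 5 Exact simulation with restarts

By Theorem 4.1, exactness on one sequence costs an additional power of $n$. A rejection step removes this cost completely, to first order.

**Theorem 5.1.** *Put $m_c=\gamma n(\frac12\log n)^\alpha$, and let $n\to\infty$.*

*(i) Fix $\delta\in(0,1)$. Every rule with restarts and error $\varepsilon$ satisfies $\mathbb P(N\le(1-\delta)m_c)\le\varepsilon+o(1)$, where the $o(1)$ does not depend on the rule.*

*(ii) The infimum of $\mathbb EN$ over exact rules with restarts is $(1+o(1))m_c$.*

*Proof of (i).* Let $m=\lfloor(1-\delta)m_c\rfloor$, and choose $\eta>0$ with $s(m)\le(\frac12-3\eta)\log n$. Count the jumps with $X_k\le(1-2\zeta)n$ that are found after $(1+\zeta)t_m$. Under $\mathbb P_0$ this count is Poisson. For a small fixed $\zeta>0$ and large $n$, its mean is
$$(1-2\zeta)n\,I\big((1+\zeta)(1-2\zeta)^{-1/\alpha}s(m)\big)\ge2n^{1/2+2\eta}.$$
If $T_m\le(1+\zeta)t_m$ and $X_n\ge(1-\zeta)n$, each of these jumps contributes at least $\zeta$ to the sum in (2.1) for $W^{(m)}$. By Lemma 2.2,
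$$\mathbb P\big(Z(W^{(m)})\le\beta n+n^{1/2+\eta}\big)\le Ce^{-cn^\eta}.$$

On $\{N\le m\}$, the output $W$ comes from the first $m$ sticks of one of the first $m$ sequences opened. Lemma 2.3 and a union bound give
$$\mathbb P\big(N\le m,\ Z(W)\le\beta n+n^{1/2+\eta}\big)\le Cme^{-cn^\eta}\to0.$$
Finally, $\mathbb P(Z(W)>\beta n+n^{1/2+\eta})\le\varepsilon+o(1)$ by Lemma 2.2(d). □

For (ii), a small total variation error is not enough. Rejection requires a proposal whose density is at least nearly that of $V$ *everywhere*. We build one from two stopping times.

For $\lambda>0$, let $t(\lambda)$ be the first time $t$ at which $t$ times the $n$-th largest jump found so far is at least $\lambda$. Let $N[\lambda]$ be the number of jumps found by then, and let $W[\lambda]=W^{(N[\lambda])}$.

A selection rule can implement this. Given the sticks, the variables $\tau\rho_{i-1}(T_i-T_{i-1})$, with $T_0=0$, are independent standard exponentials. The rule can therefore generate $\tau T_i$ before it reads the $i$-th stick. Note also that
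$$t(\lambda)\ge\lambda/\Delta_n.\tag{5.1}$$

Fix $\delta,\eta\in(0,\frac14)$, and from now on put
$$s=(\tfrac12+\delta)\log n,\qquad h=n^{-1/2-\delta/4},\qquad k=n^{1/2-\delta/2}.$$
Choose $R$ so that $\mathbb P(|Z(V)-\beta n|>R\sqrt n)\le\eta/2$ for large $n$. Let $J(w)=\#\{i:w_i\le(1+h)w_n\}$ and $\psi(x)=\min\{1,(2-x)_+\}$. Define
$$\varphi(w)=\psi\left(\max\left\{\frac{|Z(w)-\beta n|}{R\sqrt n},\ \frac{S_s(w)}\eta,\ 3-\frac{J(w)}k\right\}\right).$$
Write $P$ for the law of $V$.

**Lemma 5.2.** *For large $n$, the law of $W[s]$ is at least $(1-3\eta)P$ on $\{\varphi>0\}$, and $\mathbb E\varphi(V)\ge1-\eta$.*

*Proof.* Suppose that jumps $x_1>\dots>x_n$ are all found by time $s/x_n$, and no other jump above $x_n$ is. Then $t(s)=s/x_n$ and $\tau W[s]=(x_1,\dots,x_n)$. Put $y=x_n^{-\alpha}$ and $r_i=x_i/x_n$. In the Mecke formula this event has probability
$$e^{-y(1-I(s))}\prod_{i\le n}(1-e^{-sr_i}).$$
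On it, the other jumps divided by $x_n$ form a Poisson process with intensity $y\nu_s$, where
$$\nu_s(du)=(1_{\{u<1\}}+e^{-su}1_{\{u>1\}})\nu(du).$$
Their sum is $z=Z(W[s])$.

We have $\prod_{i\le n}\nu(dx_i)=y^{n-1}dy\prod_{i<n}\nu(dr_i)$ and $\tau^{-\theta}=y^{\theta/\alpha}(z+\sum_ir_i)^{-\theta}$. Put $n_\theta=n+\theta/\alpha$ and integrate out $y$. In the coordinates $(r,z)$, the law of $W[s]$ is at least
$$\frac{\Gamma(n_\theta)}{\mathbb E_0\tau^{-\theta}}\Big(z+\sum_{i\le n}r_i\Big)^{-\theta}\,\frac{\prod_{i\le n}(1-e^{-sr_i})}{(1-I(s))^{n_\theta}}\,f_s(z)\,dz\prod_{i<n}\nu(dr_i).$$
Here $f_s$ is the density with characteristic function $\chi_s^{-n_\theta}$, where
$$\chi_s(u)=1+\frac1{1-I(s)}\int(1-e^{iux})\nu_s(dx).$$

The same calculation with $s=\infty$ gives $P$ exactly. Since $ne^{-2s}\to0$, the ratio of the two densities is at least
$$e^{-S_s(w)-o(1)}f_s(z)/f_\infty(z).$$
On $\{\varphi>0\}$ we have $S_s(w)<2\eta$ and $|z-\beta n|<2R\sqrt n$. There $f_s/f_\infty\to1$ uniformly, by Appendix A. This proves the first claim.

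By Lemma 2.4, $S_s(V)\to0$ in probability. Under $\mathbb P_0$, the variable $J(V)-1$ is binomial with parameters $n-1$ and $1-(1+h)^{-\alpha}$. Hence $J(V)/k\to\infty$ in probability. The second claim follows from the choice of $R$. □

The next lemma says that an atypical $V$ rarely produces a typical-looking $W[s]$. Its bound holds however atypical $V$ is.

**Lemma 5.3.** *Almost surely, $\mathbb E(\varphi(W[s])\mid V)\le\varphi(V)+o(1)$, where the $o(1)$ is deterministic.*

*Proof.* Write $W=W[s]$ and $k'=n^{1/2-3\delta/4}$. By (5.1), every component of $V$ missing from $W$ contributes to
$$\Xi=\sum_{i\le n}\frac{V_i}{V_n}1_{\{E_i>sV_i/V_n\}}.$$
For $u,s\ge1$ we have $ue^{-su}\le e^{-s}$. So $\mathbb E(\Xi\mid V)\le ne^{-s}$, and $\mathbb P(\Xi>k'\mid V)\le n^{-\delta/4}$.

Suppose that $\Xi\le k'$ and $\varphi(W)>0$. Let $K\le k'$ be the number of missing components. The other components of $V$ are $W_1,\dots,W_{n-K}$. Since $J(W)>k>K$,
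$$W_n\le V_n\le W_{n-K}\le(1+h)W_n.$$
It follows that
$$J(V)\ge J(W)-k',\qquad\frac{Z(W)}{1+h}-k'\le Z(V)\le Z(W).$$
For $u\ge1$ we have $e^{-su}-e^{-s(1+h)u}\le she^{-s}$, so also
$$S_s(V)\le S_s(W)+(k'+nsh)e^{-s}.$$

Now $Z(W)=O(n)$, $k'=o(k)$, $nh+k'=o(\sqrt n)$ and $(k'+nsh)e^{-s}\to0$. Each of the three terms defining $\varphi$ is therefore at most $o(1)$ larger at $V$ than at $W$. As $\psi$ is nonincreasing and Lipschitz, $\varphi(W)\le\varphi(V)+o(1)$. This inequality is trivial when $\varphi(W)=0$, and the lemma follows. □

**Algorithm 5.4** (Two-stage rejection algorithm). For large $n$, proceed as follows.

1. Open a new stick sequence and read it up to time $t(s)$.
2. With probability $\varphi(W[s])$, propose $w=W[s]$. Otherwise continue reading and propose $w=W[2\log n]$.
3. Let $Q$ be the law of the proposal. Return $w$ with probability $(1-4\eta)\frac{dP}{dQ}(w)$. Otherwise go to Step 1.

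*Proof of Theorem 5.1(ii).* The lower bound follows from (i). For the upper bound, (5.1) gives $\mathbb P(W[2\log n]\ne V\mid V)\le1/n$. Apply Lemma 5.2 to the first branch of Step 2, and Lemma 5.3 to the second. For large $n$,
$$Q(dw)\ge\big[(1-3\eta)\varphi(w)+1-\varphi(w)-o(1)\big]P(dw)\ge(1-4\eta)P(dw).$$
So Step 3 is well defined, the algorithm is exact, and each round succeeds with probability $1-4\eta$.

It remains to count sticks. Let $\lambda\in\{s,2\log n\}$ and $m=\lceil(1+\eta)\gamma n\lambda^\alpha\rceil$. For $j\ge n$, the event $N[\lambda]>j$ implies $T_j\tau W_n^{(j)}<\lambda$. At $j=m$ this has probability at most $Ce^{-cn}$, by Lemma 2.2(b). For $j\ge CM_n$, Lemma 2.2(a) and (c) give
$$T_j\tau W_n^{(j)}\ge T_j\tau\rho_j\ge\alpha j/2>\lambda$$
outside an event of probability $C\exp(-cj^{1-\alpha})$. Summing over $j$ shows that $\mathbb E(N[\lambda]-m)_+\to0$.

By Lemma 5.2, the second branch has probability at most $1-(1-3\eta)(1-\eta)\le4\eta$. Wald's identity gives
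$$\mathbb EN\le\frac{(1+\eta)\gamma n\,\big[s^\alpha+4\eta(2\log n)^\alpha\big]+O(1)}{1-4\eta}.$$
Divide by $m_c$, let $n\to\infty$, and then let $\eta,\delta\downarrow0$. □

Algorithm 5.4 shows that the lower bound on the number of sticks is sharp. We make no claim about the cost of evaluating $dP/dQ$.

## 6 An example

For $\alpha=\frac12$ we have $\gamma=\sqrt\pi$. Table 1 lists the values given by Theorems 4.1 and 5.1. They hold for every fixed $\theta>-\frac12$.

Table 1: Optimal expected number of sticks for $\alpha=\frac12$, to first order as $n\to\infty$.

| Class of rules | Error | Sticks |
|---|---|---|
| one sequence | $1/\log n$ | $n\sqrt{(\pi/2)\log n}$ |
| one sequence | $n^{-p}$, $p>0$ | $n\sqrt{\pi(p+\frac12)\log n}$ |
| one sequence | $e^{-n}$ | $\sqrt\pi\,n^{3/2}$ |
| one sequence | $0$ | $\pi n^2/2$ |
| with restarts | $0$ | $n\sqrt{(\pi/2)\log n}$ |

## A Comparison of the densities $f_s$ and $f_\infty$

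Let $s=(\frac12+\delta)\log n$. We show that $f_s/f_\infty\to1$ uniformly on $|z-\beta n|\le2R\sqrt n$.

Both $\chi_s(u)$ and $\chi_\infty(u)$ have real part at least
$$1+\int_0^1(1-\cos ux)\,\nu(dx)\ge1+c\min(u^2,|u|^\alpha)=:b(u).$$
From $|1-e^{iux}|\le|u|x$ we also get $|\chi_s(u)-\chi_\infty(u)|\le Ce^{-s}|u|$. On the half-plane $\operatorname{Re}\zeta\ge b$, the function $\zeta^{-n_\theta}$ has Lipschitz constant $n_\theta b^{-n_\theta-1}$. For large $n$, Fourier inversion therefore gives
$$\sup_z|f_s(z)-f_\infty(z)|\le Cne^{-s}\int_{\mathbb R}|u|\,b(u)^{-n_\theta-1}du=O(e^{-s})=o(n^{-1/2}).$$

The function $1/\chi_\infty$ is the characteristic function of the i.i.d. summands in the proof of Lemma 2.2(d). They have mean $\beta$ and finite positive variance. Hence $e^{-i\beta\sqrt n\,v}\chi_\infty(v/\sqrt n)^{-n_\theta}$ converges pointwise to a nondegenerate centred Gaussian characteristic function. Its modulus is at most $e^{-cv^2}$ for $|v|\le\sqrt n$, and the integral of its modulus over $|v|>\sqrt n$ is exponentially small.

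So $\sqrt n\,f_\infty(\beta n+x\sqrt n)$ converges uniformly to a Gaussian density. In particular, $f_\infty\ge cn^{-1/2}$ on the required interval, and the claim follows. □
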